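\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\pa}{\mathsf{path}}
\newcommand{\st}{\mathsf{star}}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Var}{Var}

\title{The Shape of a Planted Spanning Tree:\\ A Conservation Law and Extremal Trees for the MST Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spanning tree $T$ is hidden in the complete graph by giving its edges random weights of scale $\mu\le n$ and all other edges weights of scale $n$. It is estimated by the minimum spanning tree (MST). We ask which shapes of $T$ this estimator recovers best. When the weights are independent rescaled copies of one atomless law with a finite logarithmic moment, we prove that for every $n$ the expected error, integrated against $d\mu/\mu$, is the same for all $T$. Hence any two overlap curves coincide or cross. The partial integrals are largest for the Hamiltonian path and smallest for the star.

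For exponential weights, we show that the whole vector of sorted MST weights is stochastically smallest for the path and largest for the star. Every tree other than the path is recovered better than the path at low noise and worse at high noise. As $n\to\infty$, the largest mean edge weight of the MST over all shapes tends to $\Li_3(\mu/(1+\mu))$. For trees with a local weak limit, the limiting error at low noise is asymptotic to $\frac{\mu}{2d}\log\frac1\mu$ if the limit has volume growth exponent $d$. At high noise the overlap falls short of the path's by $((3-2\zeta(3))\sigma^2+o(1))/\mu^2$ if the limit has finite degree variance $\sigma^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

For several sparse structures planted in a randomly weighted graph, the fraction of edges that a natural estimator recovers is now known exactly. For matchings, this fraction was computed in~\cite{MMX21}, and the recovery threshold was determined in~\cite{DWXY23}. For spanning trees, Moharrami, Moore and Xu~\cite{MMX25} used local weak convergence~\cite{AS04} to study the minimum spanning tree (MST) when the planted object is a uniform spanning tree or a Hamiltonian path.

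Unlike perfect matchings, spanning trees come in many shapes, and the numerical values in~\cite{MMX25} show a curious dependence on the shape. The two overlap curves almost agree, and they cross: the uniform tree is recovered better at low noise, and the path at high noise. This suggests a question that does not seem to have been asked. \emph{Among all spanning trees, which are the easiest and the hardest for the MST to find?} To study it, we treat the planted tree as a parameter.

\begin{definition}[Planted tree of arbitrary shape]~\\
{\bf Given:} $n\ge4$, a spanning tree $T$ of $K_n$, and atomless distributions $P,Q$ on $(0,\infty)$.\\
{\bf Observation:} Independent edge weights $W_e$, with law $P$ for $e\in T$ and law $Q$ for $e\notin T$.\\
{\bf Estimator:} The minimum spanning tree $M$ of these weights.
\end{definition}

In the \emph{scale model}, the $X_e$ are independent copies of a positive atomless variable $X$ with $\E|\log X|<\infty$, and
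\[
W_e=\mu X_e\quad(e\in T),\qquad W_e=nX_e\quad(e\notin T),\qquad 0<\mu\le n.
\]
We call $\mu$ the noise level. At $\mu=n$ nothing is planted. The \emph{exponential model} of~\cite{MMX25} is the case $X\sim\mathrm{Exp}(1)$. The expected overlap and the mean edge weight are
\[
\ov_T(\mu)=\frac{\E|M\cap T|}{n-1},\qquad w(M)=\frac1{n-1}\sum_{e\in M}W_e .
\]

Our first answer is that no shape is easier than another across all noise levels. In the scale model, the area above the overlap curve, plotted against $\log\mu$, does not depend on $T$. The crossing seen in~\cite{MMX25} is therefore forced. Our second answer is that the shape controls how this area is distributed, with the path and the star as the two extremes. Both statements are exact for every $n$.

We then let $n\to\infty$ in the exponential model and identify the features of $T$ that matter at the two ends of the curve. These are its volume growth at low noise and its degree variance at high noise. We also show that the weight test of~\cite{MMX25} detects a planted tree of any shape at every fixed $\mu$.

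The conservation law comes from differentiating an optimal value in the noise level, as in the area theorems of coding theory~\cite{MMU08}. The extremal theorem builds on the edge-moving operation of Kelmans~\cite{Kel81,Kel11}, introduced for network reliability, and on the generalized tree shift of Csikv\'ari~\cite{Csi10}. A tree shift acts along a path that meets the rest of the tree only at its ends. In our model the unplanted edges join the interior of that path to every other vertex. The new step is to rewire the path, using the records of its weights, so that a Kelmans-type symmetry argument applies to all levels of Kruskal's algorithm at once.

Finally, we mention the work that has followed~\cite{MMX25}. Chen, Dhara and Lonkar~\cite{CDL26} compute the limiting overlap of a randomized MST estimator for a uniform spanning tree planted in a sparse Erd\H{o}s--R\'enyi graph. Addario-Berry et al.~\cite{AALRS26} find the detection threshold for a planted uniform spanning tree, and Hou and Liu~\cite{HL26} study almost exact recovery for general sparse families. These papers concern limiting overlaps for a given prior, or thresholds, rather than a comparison of the MST across shapes.

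\section{Overlap and Weight of the MST for a General Shape}\label{sec:results}

In the scale model, define the accumulated error
\[
A_T(\mu)=\int_0^\mu\big(1-\ov_T(\nu)\big)\frac{d\nu}{\nu},\qquad 0<\mu\le n .
\]

\begin{theorem}[Conservation Law]\label{thm:cons}
In the scale model, $A_T(n)$ is finite and takes the same value for all spanning trees $T$ of $K_n$. In the exponential model this value is $\log n-2+\zeta(2)+o(1)$ as $n\to\infty$.
\end{theorem}

The function $\ov_T$ is continuous, since ties have probability zero at each $\mu$. So for any two trees, $\ov_T-\ov_{T'}$ either vanishes identically or takes both signs.

Next, let $Y^T=(Y^T_1<\dots<Y^T_{n-1})$ be the sorted edge weights of $M$ when $T$ is planted.

\begin{theorem}[Extremal Shapes]\label{thm:ext}
Let $T$ be any spanning tree of $K_n$.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $P$ is the law of $\min(\xi,\eta)$, where $\eta\sim Q$ and $\xi\in(0,\infty]$ is independent of $\eta$. Then there is a coupling in which, almost surely,
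\[
Y_k^{\pa}\le Y_k^{T}\le Y_k^{\st}\qquad\text{for all }k .
\]
\item Suppose only that $P$ is stochastically smaller than $Q$. Then these inequalities hold in the stochastic order for each $k$ separately.
\end{enumerate}
\end{theorem}

Part (1) covers the exponential model, with $\xi$ exponential of rate $1/\mu-1/n$. Part (2) covers every scale model. Combining the two theorems determines the direction of the crossing.

\begin{theorem}[Crossing]\label{thm:cross}
In the scale model, for every $T$ and every $\mu\in(0,n]$,
\begin{equation}\label{eq:order}
A_{\st}(\mu)\le A_T(\mu)\le A_{\pa}(\mu).
\end{equation}
In the exponential model, if $T$ is not a path, then $\ov_T-\ov_{\pa}$ is positive for all sufficiently small $\mu$ and negative for all $\mu<n$ sufficiently close to $n$. If $T$ is not a star, the same holds for $\ov_{\st}-\ov_T$.
\end{theorem}

These results have a simple probabilistic reading. Fix the variables $X_e$ and increase $\mu$. The set of edges lighter than a given planted edge only grows, so that edge belongs to $M$ up to a critical noise level and not beyond it. Let $\mu_T^*$ be the critical level of a uniformly chosen edge of $T$, capped at $n$. Then $A_T(\mu)=\E(\log\mu-\log\mu_T^*)_+$. Thus $\log\mu_T^*$ has the same mean for all trees, and in the convex order
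\[
\log\mu^*_{\st}\ \le_{\rm cx}\ \log\mu^*_T\ \le_{\rm cx}\ \log\mu^*_{\pa}.
\]
In the exponential model, the geometric mean of the critical level tends to $e^{2-\pi^2/6}\approx1.43$, whatever tree is planted.

For the rest of this section we work in the exponential model, with $\mu$ fixed and $n\to\infty$. Write $\Li_r(x)=\sum_{k\ge1}x^k/k^r$. Frieze's constant~\cite{Fri85} for the unplanted model is $\zeta(3)=\Li_3(1)$.

\begin{theorem}[The Least Favorable Tree for the Weight Test]\label{thm:star}
Let $x=\mu/(1+\mu)$. For the star, $\ov_{\st}(\mu)\to\Li_2(x)/\mu$, and $w(M)\to\Li_3(x)$ in $L^1$. Consequently,
\[
\lim_{n\to\infty}\max_T\E\, w(M)=\Li_3(x)<\zeta(3).
\]
For any $c\in(\Li_3(x),\zeta(3))$, the test that rejects the unplanted model when $w(M)\le c$ has both error probabilities tending to $0$, uniformly over $T$.
\end{theorem}

To treat other shapes, consider a sequence of trees $T_n$ on $n$ vertices. Keep each edge of $T_n$ independently with probability $p$, and let $K_{n,p}$ be the size of the cluster of a uniform vertex. We call the sequence \emph{convergent} if
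\[
g(p,z)=\lim_{n\to\infty}\E z^{K_{n,p}}
\]
exists for all $p,z\in[0,1)$. In that case $g(p,z)=\E z^{K_p}$ for a variable $K_p\in\mathbb N\cup\{\infty\}$. Stars are convergent, as is any sequence with a local weak limit, and every sequence has a convergent subsequence.

\begin{proposition}\label{prop:limit}
If $T_n$ is convergent, then
\[
\ov(\mu):=\lim_{n\to\infty}\ov_{T_n}(\mu)=1-\int_0^1t\,s(t)\,dt,
\]
where $s(t)$ is the unique positive solution $s$ of
\begin{equation}\label{eq:root}
g\big(1-e^{-s/\mu},\,e^{-st}\big)=1-t .
\end{equation}
\end{proposition}

This plays the role of the fixed-point equations of~\cite{MMX25} for a general shape.\footnote{In the uniform spanning tree case of \cite[Theorem~1]{MMX25}, the printed factor $\exp(-(1-p_B(s)))$ should read $\exp(-F(s)(1-p_B(s)))$, because those planted edges are also thinned; compare \cite[Lemma~2.6]{CDL26}. We do not use those equations.} Below, $\ov_{\pa}$ denotes the limiting curve for paths. A local weak limit $(\mathcal T,o)$ is always taken to be locally finite. We write $D$ for the degree of its root and $B_r$ for the ball of radius $r$ about the root.

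\begin{theorem}[Low and High Noise]\label{thm:ends}
Let $T_n$ be convergent, with limiting overlap $\ov$.
\begin{enumerate}[label=(\arabic*)]
\item {\bf Any shape}: As $\mu\to0$,
\[
\big(\tfrac34-o(1)\big)\mu\ \le\ 1-\ov(\mu)\ \le\ \big(\tfrac12+o(1)\big)\mu\log\tfrac1\mu .
\]
As $\mu\to\infty$, $\mu\,\ov(\mu)$ increases to a limit in $[\zeta(2),2]$. In both statements the star attains the lower bound and the path attains the upper bound.
\item {\bf Low noise}: If $T_n$ has a local weak limit with $\log|B_r|/\log r\to d$ almost surely, for a constant $d<\infty$, then
\[
1-\ov(\mu)\sim\frac{\mu}{2d}\log\frac1\mu\qquad(\mu\to0).
\]
\item {\bf High noise}: If $T_n$ has a local weak limit with $\E D^2<\infty$, then
\[
\ov_{\pa}(\mu)-\ov(\mu)=\frac{(3-2\zeta(3))\Var D+o(1)}{\mu^2}\qquad(\mu\to\infty).
\]
\end{enumerate}
Parts (2) and (3) also apply to the uniform spanning tree, with $d=2$ and $\Var D=1$.
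\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Planted tree & $1-\ov(\mu)$ as $\mu\to0$ & $\ov(\mu)$ as $\mu\to\infty$\\
\midrule
Star & $\frac34\mu$ & $\zeta(2)/\mu$\\[2pt]
Uniform spanning tree & $\frac14\mu\log\frac1\mu$ & $\ov_{\pa}(\mu)-(3-2\zeta(3))/\mu^2$\\[2pt]
Hamiltonian path & $\frac12\mu\log\frac1\mu$ & $2/\mu$\\
\bottomrule
\end{tabular}
\caption{The two ends of the limiting overlap curve in the exponential model.}\label{tab}
\end{table}

Table~\ref{tab} proves both halves of the observation in~\cite{MMX25}. It also shows that the two curves are less alike than they look: as $\mu\to0$, the MST makes asymptotically twice as many errors on the path as on the uniform tree. As a numerical check on part (3), the data in \cite[Table~1]{MMX25} give $\mu^2(\ov_{\pa}-\ov)\approx0.38,\ 0.45,\ 0.52$ at $\mu\approx17,\ 30,\ 60$, while $3-2\zeta(3)\approx0.596$.

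\section{Proof of the Conservation Law and the Extremal Theorem}\label{sec:proof}

This section proves all the statements for fixed $n$. The statements about $n\to\infty$ are proved in Appendices~\ref{app:limit} and~\ref{app:ends}. There are four steps.
\begin{enumerate}
\item {\bf The overlap as a derivative.} We express $A_T$ through the sum of the logarithms of the MST weights. This gives the conservation law.
\item {\bf Reduction to one tree shift.} Theorems~\ref{thm:ext} and~\ref{thm:cross} follow from a comparison of two trees that differ by a single shift along a path.
\item {\bf Rewiring the path.} We replace that path by pieces attached to its two ends according to fair coins.
\item {\bf Tossing the coins.} Given everything except the coins, the shift can only delay the moment at which the two ends become connected.
\end{enumerate}
An edge is \emph{open at level} $s\in(0,\infty)$ if its weight is at most $s$. Let $\kappa_T(s)$ be the number of components formed by the open edges when $T$ is planted. By Kruskal's algorithm,
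\begin{equation}\label{eq:kruskal}
Y_k^T\le s\iff\kappa_T(s)\le n-k .
\end{equation}

\subsubsection*{Step 1: The Overlap as a Derivative.}

Fix the variables $X_e$, and let $M(\mu)$ be the MST at noise level $\mu$. The MST depends only on the order of the weights, so it also minimizes $\sum_{e\in S}\log W_e$ over spanning trees $S$. Hence
\[
\sum_{e\in T}\log W_e-\sum_{e\in M(\mu)}\log W_e
=\max_S\Big\{|T\setminus S|\log\mu+\sum_{e\in T\setminus S}\log X_e-\sum_{e\in S\setminus T}\log(nX_e)\Big\}.
\]
The right side is a continuous, piecewise linear function of $\log\mu$. It vanishes for small $\mu$, where $M(\mu)=T$, and its slope is $|T\setminus M(\mu)|$. It therefore equals $\int_0^\mu|T\setminus M(\nu)|\,d\nu/\nu$. All the logarithms are integrable, and taking expectations gives
\begin{equation}\label{eq:area}
A_T(\mu)=\E\log(\mu X)-\frac1{n-1}\sum_{k=1}^{n-1}\E\log Y_k^T .
\end{equation}
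At $\mu=n$ the weights are identically distributed, so the right side does not depend on $T$. This proves the first assertion of Theorem~\ref{thm:cons}. The argument works equally well with $K_n$ replaced by any connected graph.

\subsubsection*{Step 2: Reduction to One Tree Shift.}

Let $x\ne y$ be vertices of $T$ that are not leaves, such that every interior vertex of the path between them has degree $2$. Let $N_x$ and $N_y$ be their sets of neighbors off this path. Both sets are nonempty. The \emph{shift} $T'$ of $T$ is obtained by replacing the edge $yb$ with $xb$ for every $b\in N_y$. It has one more leaf than $T$.

Every tree lies on a chain of shifts from a path to a star~\cite{Csi10}. Indeed, a tree other than a star has two adjacent vertices that are not leaves, so it can be shifted. In a tree other than a path, take a leaf $y$ and the nearest vertex $x$ of degree at least $3$, and move to $y$ one edge at $x$ that is off the $x$--$y$ path. This undoes a shift and removes a leaf.

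We use the following \emph{superposition}. Every pair of vertices carries a noise edge of weight $\eta_e$, and every $e\in T$ also carries a parallel planted edge of weight $\xi_e$. All weights are independent, the $\eta_e$ have one law on $(0,\infty]$, and the $\xi_e$ have another. Atoms are allowed.

\begin{lemma}\label{lem:shift}
Let $T'$ be a shift of $T$. The two superpositions can be coupled so that $\kappa_T(s)\le\kappa_{T'}(s)$ for all $s$ simultaneously. Moreover, $\E\kappa_T(s)<\E\kappa_{T'}(s)$ whenever $\prob(\xi\le s)$ and $\prob(\eta\le s)$ both lie in $(0,1)$.
\end{lemma}

We prove the lemma in Steps 3 and 4, after drawing its consequences.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
In part (1), keeping the lighter of each two parallel edges turns the superposition into the planted model, without changing any component. Compose the couplings of Lemma~\ref{lem:shift} along a chain of shifts, and apply~\eqref{eq:kruskal}.

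For part (2), fix $s$. Since $P((0,s])\ge Q((0,s])$, we can choose independent $\xi,\eta\in\{s,\infty\}$ with $\prob(\eta=s)=Q((0,s])$ and $\prob(\min(\xi,\eta)=s)=P((0,s])$. For every tree, the superposition and the planted model then have the same law of components at level $s$. Lemma~\ref{lem:shift} and~\eqref{eq:kruskal} give the required order of the probabilities $\prob(Y_k\le s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Theorem~\ref{thm:ext}(2) and~\eqref{eq:area} give~\eqref{eq:order}. More precisely, since $\sum_k\prob(Y_k^T>s)=\E\kappa_T(s)-1$,
\[
A_T(\mu)-A_{T'}(\mu)=\frac1{n-1}\int_0^\infty\big(\E\kappa_{T'}(s)-\E\kappa_T(s)\big)\frac{ds}s .
\]
In the exponential model with $\mu<n$, Lemma~\ref{lem:shift} shows that this is strictly positive for every shift. So if $T$ is not a path, the integral $\int_0^\mu(\ov_T-\ov_{\pa})\,d\nu/\nu$ is positive for $0<\mu<n$. By Step~1 it is zero at $\mu=n$.

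The probability of any ordering of independent exponential variables is a rational function of their rates. Thus $\ov_T-\ov_{\pa}$ is a nonzero rational function of $\mu$, and it has a constant sign just above $0$ and just below $n$. The properties of the integral force these signs to be positive and negative, respectively. The same argument applies to $\ov_{\st}-\ov_T$.
\end{proof}

\subsubsection*{Step 3: Rewiring the Path.}

The $x$--$y$ path is common to $T$ and $T'$. Suppose it has $\ell$ edges. Write their planted weights as a nondecreasing function of independent uniform variables, which we call \emph{letters}. Let $e^*$ be the edge with the largest letter. Reading from $x$ up to $e^*$, and from $y$ up to $e^*$, with $e^*$ excluded, gives two words, possibly empty.

Cut each word just before each of its left-to-right maxima. Each resulting \emph{block} starts with its largest letter, and the first letters of the blocks increase along each word. We assign to a block its edges together with their endpoints on the side of $e^*$. The blocks then partition the interior vertices of the path.

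Now detach the first edge of each block from the preceding vertex, and attach it directly to $x$ or to $y$, according to the word that contains the block. Move $e^*$ so that it joins $x$ and $y$. All weights stay the same.

\emph{This does not change the components at any level.} If $e^*$ is open, then all $\ell$ edges are open, and they connect the vertices of the path both before and after the change. Suppose $e^*$ is closed. In each word, the blocks whose first edge is open form an initial segment, and these blocks are entirely open. Both before and after the change, they are joined to their own end of the path. Every other block keeps its internal edges, and in neither graph does an open planted edge leave it.

\emph{Given the largest letter and the unordered set of blocks, the blocks are attached to $x$ or $y$ by independent fair coins.} Indeed, given the set of letters, their $\ell!$ arrangements along the path are equally likely. Each assignment of the blocks to $x$ and $y$ comes from exactly one arrangement, obtained by listing the blocks at each end in increasing order of their first letters. This is a two-sided form of Foata's fundamental bijection \cite[Section~1.3]{Sta12}.

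Finally, rename each interior vertex by the rank of the letter on the edge that leads to it in its word. The blocks, with their vertex names, then do not depend on the coins. The renaming is a function of the letters alone, the interior vertices meet no other planted edges, and the noise weights are i.i.d.\ and independent of the planted weights. After the renaming, the noise weights are therefore still i.i.d.\ and independent of everything else.

\subsubsection*{Step 4: Tossing the Coins.}

Give $yb\in T$ and $xb\in T'$ the same planted weight for $b\in N_y$. Call the planted edges from $\{x,y\}$ to $N_x\cup N_y$ \emph{fixed}. By Step~3, both rewired graphs can be generated in two stages. The first stage reveals
\begin{itemize}
\item the unordered set of blocks, and the weights of all edges that avoid $x$ and $y$;
\item the weights of the fixed edges, of $e^*$, and of the noise edge $xy$;
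\item the unordered pair $\{\eta_{vx},\eta_{vy}\}$ for every $v\notin\{x,y\}$.
\end{itemize}
Call this information $\mathcal F$. The second stage tosses independent fair coins. One coin for each block decides whether its first edge goes to $x$ or to $y$. One coin for each $v\notin\{x,y\}$ decides which of $x$ and $y$ receives the lighter of these two noise edges.

The graph obtained by identifying $x$ with $y$ is determined by $\mathcal F$ and is the same for $T$ and $T'$. Let $\bar\kappa(s)$ be its number of components at level $s$. Let $\tau_T\in(0,\infty]$ be the first level at which $x$ and $y$ are connected when $T$ is planted. Then
\begin{equation}\label{eq:contract}
\kappa_T(s)=\bar\kappa(s)+\mathbf 1\{\tau_T>s\},\qquad \kappa_{T'}(s)=\bar\kappa(s)+\mathbf 1\{\tau_{T'}>s\}.
\end{equation}
We claim that for all $s$,
\begin{equation}\label{eq:tau}
\prob(\tau_T>s\mid\mathcal F)\le\prob(\tau_{T'}>s\mid\mathcal F).
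\end{equation}
Both sides vanish if an edge between $x$ and $y$ is open, or if some $v$ has open noise edges to both. Assume that neither happens. Delete $x$ and $y$, and consider the remaining components $C$ at level $s$, which are determined by $\mathcal F$. The vertices $x$ and $y$ are disconnected exactly when, for every $C$, all open edges from $C$ to $\{x,y\}$ end at the same vertex. These events involve disjoint sets of coins, so they are independent given $\mathcal F$.

Fix $C$, and let $r$ be the number of its open edges to $\{x,y\}$ that are not fixed. Their ends are decided by $r$ different coins. If $C$ has no open fixed edge, its event has the same probability for $T$ and $T'$. Otherwise its probability for $T'$ is $2^{-r}$, because all fixed edges of $T'$ end at $x$. For $T$ it is $2^{-r}$ if the open fixed edges of $C$ all end at the same one of $x,y$, and $0$ if they do not. Multiplying over $C$ proves~\eqref{eq:tau}.

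Given $\mathcal F$, couple $\tau_T$ and $\tau_{T'}$ by their quantiles. Then $\tau_T\le\tau_{T'}$, and~\eqref{eq:contract} gives the coupling in Lemma~\ref{lem:shift}.

For strictness, take $a\in N_x$ and $b\in N_y$. Consider the event in $\mathcal F$ that the only open edges are the fixed edges at $a$ and $b$ and the noise edge $ab$. It has positive probability under the stated condition. On this event the left side of~\eqref{eq:tau} is $0$ and the right side is $1$. This completes the proof of Lemma~\ref{lem:shift}.\hfill$\square$

\section{Conclusions and Open Problems}

In the scale model, the shape of a planted tree does not affect the total error of the MST over logarithmic noise levels. It decides only where that error falls, and the path and the star are the extremes. We have not determined how many times two overlap curves cross. In particular, it remains open whether the limiting curves of the path and the uniform spanning tree cross exactly once. We also do not know which trees maximize and minimize the overlap at a given intermediate $\mu$. Finally, Theorem~\ref{thm:ends} shows that the curve records some geometry of the tree, and one may ask whether the rational function $\ov_T$ of the exponential model determines $T$ up to isomorphism.

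\appendix

\section{The Limit of Large $n$}\label{app:limit}

In the appendices we use the superposition for the exponential model, in which $\eta$ has rate $1/n$ and $\xi$ has rate $1/\mu-1/n$. We write
\[
p(s)=1-e^{-s/\mu},\qquad L=L(t)=-\log(1-t).
\]
The unplanted model is the case $\xi\equiv\infty$, for which $K_p\equiv1$. We mark its quantities by a superscript~$0$.

\subsubsection*{The Function $g$.}

We have $\E z^{K_{n,p}}=\frac1n\E\sum_C|C|z^{|C|}$, where the sum is over the clusters. Opening one edge decreases this sum by an amount between $0$ and $2\max_kkz^k$. So these functions are nonincreasing and uniformly Lipschitz in $p$ for $z$ bounded away from $1$. They are also equicontinuous in $z$ there. This gives convergent subsequences, and shows that $g$ is continuous.

The mean degree of a tree is less than $2$, so $\prob(K_p=1)\ge(1-p)^2$ by Jensen's inequality. Hence
\begin{equation}\label{eq:g1}
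(1-p)^2z\le g(p,z)\le z .
\end{equation}
The number of clusters divided by $n$ tends to $1-p$ in probability. Bounding each term $|C|z^{|C|}$ above by $1/\log(1/z)$, or below by $z^{|C|}$ and then using convexity, gives
\begin{equation}\label{eq:g2}
(1-p)z^{1/(1-p)}\le g(p,z)\le\frac{1-p}{\log(1/z)} .
\end{equation}
The left side of~\eqref{eq:root} is continuous and strictly decreasing in $s$, and by~\eqref{eq:g1} it goes from $1$ to $0$. Thus $s(t)$ exists and is unique. Moreover,~\eqref{eq:g1} gives
\begin{equation}\label{eq:sbound}
0\le L-t\,s(t)\le 2s(t)/\mu .
\end{equation}

\subsubsection*{The Components at a Fixed Level.}

Consider a branching process whose individuals have independent masses distributed as $K_{p(s)}$. An individual of mass $m$ has $\mathrm{Poisson}(sm)$ children. Let $Z_s$ be the total mass, and let $\theta(s)=\prob(Z_s=\infty)$, a nondecreasing function of $s$. The probability $1-\theta(s)$ is the smallest fixed point in $[0,1]$ of the strictly convex function
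\[
u\mapsto\E\big[e^{-s(1-u)K_{p(s)}};\,K_{p(s)}<\infty\big].
\]
For $u\in(0,1)$, this function is smaller than $u$ exactly when $u>1-\theta(s)$. Taking $u=1-t$ gives
\begin{equation}\label{eq:inverse}
\theta(s)>t\iff s>s(t),\qquad 0<t<1 .
\end{equation}
In the unplanted model, $s^0(t)=L/t$.

Let $\pi_n(s)$ be the probability that two distinct uniform vertices are connected at level $s$. The next lemma is the usual giant component argument for rank-one random graphs~\cite{BJR07}. We include it because $K_p$ may be infinite.

\begin{lemma}\label{lem:giant}
For every $s$ and $k$, the fraction of vertices in components of size at least $k$ at level $s$ tends to $\prob(Z_s\ge k)$ in probability. At every continuity point of $\theta$, $\pi_n(s)\to\theta(s)^2$.
\end{lemma}

\begin{proof}
Planted edges are open with probability $p(s)+O(1/n)$. Changing one of them changes the number of vertices in planted clusters of size $j$ by at most $2j$. By the bounded differences inequality, the fraction of such vertices tends to $\prob(K_{p(s)}=j)$ in probability.

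Condition on the planted clusters, and explore the component of a uniform vertex until $k$ vertices are found or the component is exhausted. A cluster of size $j<k$ has asymptotically $\mathrm{Poisson}(sj)$ open noise edges to unexplored vertices, and their endpoints are uniform. The probability of meeting a cluster of size less than $k$ twice tends to $0$. So the exploration converges to the branching process stopped at mass $k$. In the same way, explorations from two independent vertices converge to two independent copies. The second moment method gives the first assertion.

Two connected vertices either both lie in components of size at least $k$, or lie in the same smaller component, which has probability $O(k/n)$. Letting $n\to\infty$ and then $k\to\infty$ gives $\limsup\pi_n(s)\le\theta(s)^2$.

For the lower bound, take $s'<s$ and $0<3\varepsilon<\theta(s')$. With high probability, at level $s'$ at least $(\theta(s')-o(1))n$ vertices lie in components of size at least $k$. There are at most $n/k$ such components. By the memoryless property, the probability that they can be split into two groups, each with at least $\varepsilon n$ vertices and with no open noise edge between them at level $s$, is at most
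\[
2^{n/k}e^{-(s-s')\varepsilon^2n}.
\]
This tends to $0$ for large $k$. When there is no such split, one component at level $s$ contains all but $\varepsilon n$ of these vertices. Hence $\liminf\pi_n(s)\ge\theta(s')^2$, and we let $s'\uparrow s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
A noise edge of weight $s$ belongs to the MST of the superposition exactly when the other edges do not connect its ends at level $s$. Its weight has density $\frac1n\prob(\eta>s)$. Summing over the $\binom n2$ pairs, the expected number of noise edges in the MST with weight in $ds$ is
\begin{equation}\label{eq:density}
(n-1)\cdot\tfrac12\big(1-\pi_n(s)\big)\,ds .
\end{equation}
A noise edge parallel to a planted edge can be used only if it is the lighter of the two, which has probability $\mu/n$. Therefore
\[
1-\ov_{T_n}(\mu)=\frac12\int_0^\infty\big(1-\pi_n(s)\big)\,ds+O(\mu/n).
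\]
By~\eqref{eq:inverse}, the almost everywhere limit of the integrand satisfies
\[
\frac12\int_0^\infty\big(1-\theta(s)^2\big)\,ds=\int_0^\infty\!\!\int_{\theta(s)}^1t\,dt\,ds=\int_0^1t\,s(t)\,dt .
\]
It remains to exchange the limit and the integral. In the unplanted model,~\eqref{eq:density} shows that $\frac12(1-\pi^0_n)$ is a probability density. Its limit has integral $\int_0^1L\,dt=1$, so it converges in $L^1$ by Scheff\'e's lemma. Since $0\le1-\pi_n\le1-\pi_n^0$, the generalized dominated convergence theorem applies.
\end{proof}

\begin{proof}[Proof of the constant in Theorem~\ref{thm:cons}]
The weight of a uniform edge of the unplanted MST has density $\frac12(1-\pi_n^0)$. These densities are bounded by $\frac12$, and their means tend to $\zeta(3)$ by Frieze's theorem~\cite{Fri85}. So the logarithm of this weight is uniformly integrable, and its mean tends to
\[
\int_0^1t\int_0^{L/t}\log s\,ds\,dt=\int_0^1L\,(\log L-\log t-1)\,dt=(1-\gamma)+(2-\zeta(2))-1,
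\]
where $\gamma$ is Euler's constant. Since $\E\log(nX)=\log n-\gamma$, identity~\eqref{eq:area} gives $A_T(n)=\log n-2+\zeta(2)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
For the star, $K_p=1$ with probability $1-p$ and $K_p=\infty$ otherwise. Thus $g(p,z)=(1-p)z$ and $s(t)=L/(t+1/\mu)$. The limiting overlap is
\[
\int_0^1\frac{L}{1+\mu t}\,dt=\frac1{1+\mu}\sum_{k\ge0}x^k\int_0^1(1-t)^kL\,dt=\frac{\Li_2(x)}\mu .
\]
By~\eqref{eq:kruskal}, $w(M)=\int_0^\infty\frac{\kappa(s)-1}{n-1}\,ds$. The number of components is the sum over the vertices of the reciprocal component size. By Lemma~\ref{lem:giant} and the Borel formula for the total progeny, the integrand tends in probability to
\[
f(s)=\E\frac1{Z_s}=\sum_{k\ge1}\frac1k\cdot\frac{(sk)^{k-1}e^{-sk}}{k!}\,e^{-sk/\mu},
\qquad\text{and}\qquad \int_0^\infty f(s)\,ds=\Li_3(x).
\]
The unplanted limit $f^0$ is the same series without the last factor, and its integral is $\zeta(3)$. For each $s$,
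\[
\E\Big|\frac{\kappa(s)-1}{n-1}-f(s)\Big|\le\E\frac{\kappa^0(s)-1}{n-1}+f^0(s).
\]
The left side tends to $0$. The right side tends to $2f^0(s)$, and its integral tends to $2\zeta(3)$ by Frieze's theorem. Generalized dominated convergence gives $w(M)\to\Li_3(x)$ in $L^1$. Likewise $w(M)\to\zeta(3)$ in $L^1$ in the unplanted model. The remaining assertions follow because, by Theorem~\ref{thm:ext}(1), $w(M)$ is stochastically largest for the star.
\end{proof}

\section{Proof of Theorem~\ref{thm:ends}}\label{app:ends}

\subsubsection*{Part (1): Any Shape.}

The upper bound in~\eqref{eq:g2} gives $1-t\le e^{-s/\mu}/(st)$ at $s=s(t)$. So either $s(t)\le\mu$ or $e^{s(t)/\mu}\le1/(\mu t(1-t))$. For $\mu\le1$, both cases yield
\begin{equation}\label{eq:lowdom}
s(t)\le\mu\log\frac1{\mu\,t(1-t)} .
\end{equation}
Integrating against $t\,dt$ gives $1-\ov(\mu)\le\frac\mu2\log\frac1\mu+\mu$.

At $s=a\mu$ with $a>0$ fixed, the lower bound in~\eqref{eq:g2} shows that the left side of~\eqref{eq:root} is at least $e^{-a}\exp(-a\mu te^a)$. This tends to $e^{-a}$ as $\mu\to0$. Hence $\liminf s(t)/\mu\ge L$, and Fatou's lemma gives
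\[
\liminf_{\mu\to0}\frac{1-\ov(\mu)}\mu\ge\int_0^1tL\,dt=\frac34 .
\]
The formula $s(t)=L/(t+1/\mu)$ shows that the star attains this bound. The path attains the upper bound by part (2) with $d=1$.

For high noise, return to the original model with $n$ fixed. For $e\in T$,
\[
\mu\,\prob(e\in M)=\int_0^\infty e^{-s/\mu}\,\prob(\text{the ends of $e$ are not connected in $K_n-e$ at level $s$})\,ds .
\]
Both factors of the integrand are nondecreasing in $\mu$, and $\prob(e\in M)=2/n$ at $\mu=n$ by symmetry. So $\mu\,\ov_T(\mu)$ is nondecreasing and at most $2$. It follows that $\mu\,\ov(\mu)$ increases to a limit $c\le2$.

Theorem~\ref{thm:cons} and~\eqref{eq:order} give $\int_\mu^n\ov_T\,d\nu/\nu\ge\int_\mu^n\ov_{\st}\,d\nu/\nu$. The bound $\ov_T(\nu)\le2/\nu$ lets us pass to the limit in $n$, so
\[
\frac c\mu\ge\int_\mu^\infty\ov(\nu)\frac{d\nu}\nu\ge\int_\mu^\infty\Li_2\Big(\frac\nu{1+\nu}\Big)\frac{d\nu}{\nu^2}\sim\frac{\zeta(2)}\mu .
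\]
Thus $c\ge\zeta(2)$, with equality for the star.

For the path, $g(p,z)=z(1-p)^2/(1-pz)^2$. Equation~\eqref{eq:root} becomes $\Psi(s)=L$, where
\begin{equation}\label{eq:psi}
\Psi(s)=st+\frac{2s}\mu+2\log\big(1-p(s)e^{-st}\big).
\end{equation}
By~\eqref{eq:sbound}, $s(t)\to L/t$ as $\mu\to\infty$. Then~\eqref{eq:psi} gives $\mu(L-t\,s(t))\to2L$, and~\eqref{eq:sbound} bounds this quantity by the integrable function $2L/t$. Since $\ov(\mu)=\int_0^1(L-t\,s(t))\,dt$, the path has $c=2$.

\subsubsection*{Part (2): Low Noise.}

Here $K_p$ is the size of the cluster of $o$ in percolation on $\mathcal T$. Put $\varepsilon=1-p$. We claim that $\log K_p/\log(1/\varepsilon)\to d$ in probability as $\varepsilon\to0$. Fix $\delta\in(0,1)$. Almost surely, for a finite constant $C(\mathcal T,\delta)$,
\[
\E[K_p\mid\mathcal T]=\varepsilon\sum_{r\ge0}p^r|B_r|\le C(\mathcal T,\delta)\,\varepsilon^{-d-\delta},
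\]
and Markov's inequality gives the upper bound. For the lower bound, take $r=\lfloor\varepsilon^{\delta-1}\rfloor$. Each vertex of $B_r$ lies outside the cluster with probability at most $\varepsilon^\delta$. So $K_p\ge|B_r|/2$ with probability at least $1-2\varepsilon^\delta$. This proves the claim.

Now set $s=a\mu\log(1/\mu)$ with $a>0$ fixed. Then $1-p(s)=\mu^a$, so $sK_{p(s)}=\mu^{1-ad+o(1)}$ in probability. The left side of~\eqref{eq:root}, which equals $\E e^{-stK_{p(s)}}$, tends to $1$ if $ad<1$ and to $0$ if $ad>1$. Hence $s(t)/(\mu\log(1/\mu))\to1/d$ for every $t\in(0,1)$. By~\eqref{eq:lowdom}, dominated convergence applies in Proposition~\ref{prop:limit}, and $\int_0^1(t/d)\,dt=1/(2d)$.

\subsubsection*{Part (3): High Noise.}

The limit $\mathcal T$ is infinite and unimodular, so $\E D\ge2$ by \cite[Theorem~6.1]{AL07}. Fatou's lemma gives $\E D\le2$. Put
\[
m=\E\binom D2=1+\frac12\Var D,\qquad J=\sum_{v\sim o}(\deg v-1).
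\]
By the mass transport principle, $\E J=\E D(D-1)=2m$.

Let $G(p,z)=g(p,z)/z=\E z^{K_p-1}$. The variable $K_p-1$ equals the number of open edges at $o$, unless one of the $J$ two-edge paths starting at $o$ is open. Therefore
\[
\E[z^{K_p-1}\mid\mathcal T]=(1-p(1-z))^D-R,\qquad 0\le R\le Jp^2 .
\]
For fixed $\mathcal T$, the probability that $B_3$ has three open edges is $O(p^3)$. So $R/p^2\to Jz(1-z)$ as $p\to0$, uniformly in $z$. Also, $(1-p(1-z))^D-1+Dp(1-z)$ lies between $0$ and $\binom D2p^2$, and after division by $p^2$ it tends uniformly to $\binom D2(1-z)^2$. By dominated convergence,
\begin{align}
G(p,z)&=1-2p(1-z)+m\,p^2(1-z)(1-3z)+o(p^2)\quad\text{uniformly in }z,\label{eq:expand}\\
|G(p,z)&-1+2p(1-z)|\le2mp^2\quad\text{for all }p,z.\label{eq:remainder}
\end{align}
These formulas hold for the path with $m=1$.

Fix $t$, and let $s$ and $s_{\pa}$ solve~\eqref{eq:root} for the given sequence and for the path. Put $p=p(s)$ and $z=e^{-st}$. The function in~\eqref{eq:psi} satisfies $\Psi(s)=st-\log G_{\pa}(p,z)$, while $\Psi(s_{\pa})=L=st-\log G(p,z)$. Hence
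\begin{equation}\label{eq:diff}
\Psi(s)-\Psi(s_{\pa})=\log\frac{G(p,z)}{G_{\pa}(p,z)} .
\end{equation}
As $\mu\to\infty$, both roots tend to $L/t$ by~\eqref{eq:sbound}. Thus $\mu p\to L/t$ and $z\to1-t$. Moreover, $\Psi'=t+O(1/\mu)$ on bounded intervals. Combining~\eqref{eq:expand} and~\eqref{eq:diff} gives
\begin{equation}\label{eq:pointwise}
\mu^2\,t\,(s-s_{\pa})\longrightarrow(m-1)\,L^2\Big(3-\frac2t\Big).
\end{equation}

To integrate this limit, note that $\Psi'\ge t$ everywhere, because $G_{\pa}(p(s),e^{-st})$ is nonincreasing in $s$. So $t|s-s_{\pa}|$ is at most the absolute value of~\eqref{eq:diff}. By~\eqref{eq:g1}, both $G$ and $G_{\pa}$ lie in $[e^{-2s/\mu},1]$. If $s\le\mu$, then~\eqref{eq:remainder} bounds that absolute value by $4e^2m(s/\mu)^2$. If $s>\mu$, it is at most $2s/\mu\le2(s/\mu)^2$. Since $s\le L/t$, the left side of~\eqref{eq:pointwise} is dominated by the integrable function $4e^2m(L/t)^2$.

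Finally, $\int_0^1L^2\,dt=2$ and $\int_0^1L^2\,dt/t=2\zeta(3)$. Proposition~\ref{prop:limit} now gives
\[
\mu^2\big(\ov_{\pa}(\mu)-\ov(\mu)\big)\longrightarrow(m-1)\big(6-4\zeta(3)\big)=\big(3-2\zeta(3)\big)\Var D .
\]

\subsubsection*{The Uniform Spanning Tree.}

The empirical distribution of neighborhoods in a uniform spanning tree of $K_n$ converges in probability to the law of the skeleton tree~\cite{Gri80,Ald91}. This tree is a ray from $o$, each of whose vertices is the root of an independent Galton--Watson tree with $\mathrm{Poisson}(1)$ offspring. The overlap is bounded, so Proposition~\ref{prop:limit} applies after conditioning on the planted trees along almost surely convergent subsequences. Since $D-1\sim\mathrm{Poisson}(1)$, we have $\Var D=1$.

It remains to check that $d=2$. We have $\E|B_r|\le(r+1)^2$. Markov's inequality and the Borel--Cantelli lemma along $r=2^j$ give $\limsup\log|B_r|/\log r\le2$ almost surely.

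For the other direction, a $\mathrm{Poisson}(1)$ Galton--Watson tree has at least $k$ vertices with probability $\Theta(k^{-1/2})$, and height greater than $r/2$ with probability $O(1/r)$. Fix $\delta\in(0,1)$. Except with probability $\exp(-\Omega(r^{\delta/2}))$, one of the first $\lfloor r/2\rfloor$ trees on the ray has at least $r^{2-\delta}$ vertices and height at most $r/2$. Such a tree lies in $B_r$. The Borel--Cantelli lemma gives $\liminf\log|B_r|/\log r\ge2-\delta$ almost surely, which completes the proof.\hfill$\square$

\end{document}
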